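\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,thmtools,thm-restate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tw}{\mathtt{tw}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}

\title{Short proofs for treewidth approximation and Gaussian elimination in fully polynomial parameterized time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of two theorems of Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna on graphs and matrices of low treewidth. We present deterministic algorithms for the following tasks:
\begin{enumerate}[--]
\item given an $n$-vertex graph and an integer $k\geq 1$, find a tree decomposition of width $\Oh(k^2)$ or conclude that the treewidth is at least $k$, in time $\Oh(k^4\cdot n\log n)$;
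\item given an $n\times m$ matrix over any field and a tree decomposition of its bipartite graph of width $k$ with $\Oh(n+m)$ nodes, compute the rank and the determinant and solve a linear system, using $\Oh(k^2\cdot(n+m))$ time and field operations.
\end{enumerate}
The first algorithm finds each balanced separator by one truncated depth-first search and one round of minimum cut computations. The original running time was $\Oh(k^7\cdot n\log n)$. A variant of ours runs in time $\Oh(k^3\cdot n\log n)$, which answers a question of Fomin et al. The bound for matrices is already known, and there our contribution is the short proof.
\end{abstract}

\section{Introduction}\label{sec:intro}

Dynamic programming over a tree decomposition of width $k$ usually takes time exponential in $k$. For a problem that is solvable in polynomial time one can hope for a running time that is polynomial in $k$ and nearly linear in the size of the input. Fomin, Lokshtanov, Pilipczuk, Saurabh and Wrochna~\cite{FLPSW} called such algorithms \emph{fully polynomial FPT}, and supplied two basic tools for designing them.

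The first tool produces the decomposition. In time $\Oh(k^7\cdot n\log n)$ it finds a tree decomposition of width $\Oh(k^2)$ or concludes that the treewidth is at least $k$~\cite[Theorem~1.1]{FLPSW}. The second is Gaussian elimination. For an $n\times m$ matrix with a tree decomposition of width $k$, it computes the rank, the determinant and a generalized $LU$-factorization in time $\Oh(k^3\cdot(n+m))$. Each linear system is then solved in time $\Oh(k^2\cdot(n+m))$~\cite[Theorem~1.3]{FLPSW}.

\paragraph*{Our contribution.} We reprove both results with better bounds. Only textbook facts are used: Menger's theorem in its algorithmic form, elementary properties of tree decompositions, and Gaussian elimination on dense matrices. Our main result is the following.

\begin{restatable}{theorem}{restateapx}\label{thm:apx}
Given an $n$-vertex graph $G$ and an integer $k\geq 1$, a deterministic algorithm running in time $\Oh(k^4\cdot n\log n)$ either returns a tree decomposition of $G$ of width less than $18k^2+30k$, or correctly reports that $\tw(G)\geq k$.
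\end{restatable}

The difficulty lies in finding a balanced separator of size $\Oh(k^2)$. Fomin et al.\ cut a spanning tree into $\Oh(k)$ light subtrees and compute minimum cuts between them. These subtrees may share their roots, and the cuts are useless if a shared root lies in the unknown optimal separator. They therefore delete the roots and start over, up to $k$ times, measuring progress against the optimal separator. Even then the result may be only slightly balanced. This leads to a lemma with three outcomes, and to a recursion with three cases whose depth needs a separate analysis.

Our observation is that the trouble comes from fixing the spanning tree in advance. We run a depth-first search that \emph{abandons} a vertex as soon as enough weight has accumulated below it, even if the vertex still has unvisited neighbors. The resulting parts are connected and \emph{disjoint}. By the Helly property of subtrees, among any $k+1$ disjoint connected sets in a graph of treewidth less than $k$, some two are separated by $k$ vertices. One pass over the pairs of parts then gives a $\frac12$-balanced separator. There are no restarts, and the optimal separator never enters the argument. The final recursion has a single case and depth at most $\log_2 n$.

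Replacing the pass over pairs by one cut per part saves another factor of $k$, at the price of a larger constant in the width. This answers question Q1 of~\cite{FLPSW}.

\begin{restatable}{theorem}{restatefast}\label{thm:fast}
Given an $n$-vertex graph $G$ and an integer $k\geq 1$, a deterministic algorithm running in time $\Oh(k^3\cdot n\log n)$ either returns a tree decomposition of $G$ of width $\Oh(k^2)$, or correctly reports that $\tw(G)\geq k$.
\end{restatable}

We then turn to matrices. The terminology is explained in Section~\ref{sec:prelims}.

\begin{restatable}{theorem}{restatemat}\label{thm:mat}
Let $M$ be an $n\times m$ matrix over a field $\F$, given with a tree decomposition of $G_M$ of width $k\geq 1$ with $\Oh(n+m)$ nodes. Using $\Oh(k^2\cdot(n+m))$ time and field operations, one can deterministically compute the rank of $M$, its determinant (if $n=m$), a maximal nonsingular submatrix, and a generalized $LU$-factorization. Afterwards, for each $r\in\F^n$, one can solve $Mx=r$ or find that it has no solution using $\Oh(k\cdot(n+m))$ time and field operations.
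\end{restatable}

The proof in~\cite{FLPSW} develops a pivoting scheme for strong orderings and constructs such orderings from tree-partition decompositions. It then reduces tree decompositions to that case by vertex splitting, following Alon and Yuster~\cite{AlonY}. We use none of these steps. We sweep the given decomposition once and apply two rules to a small dense block.

The remaining results of~\cite{FLPSW} are not reproved here. These are the explicit $PLUQ$-factorization for path and tree-partition decompositions, and the algorithms for matchings and flows. For a simple approach to matchings, see Iwata, Ogasawara and Ohsaka~\cite{Iwata}.

\paragraph*{Related work on approximating treewidth.} Building a decomposition by splitting the boundary of the current component is due to Robertson and Seymour~\cite{RS}. Reed~\cite{Reed} obtained logarithmic depth by also splitting the component itself, and our recursion is this standard scheme. Reed, and later Feige and Mahdian~\cite{FM}, reduced the search for a balanced separator to a few representatives by cutting up a spanning tree. The idea of computing minimum cuts between pairs of pieces is taken from~\cite{FLPSW}. Disjoint connected sets that are pairwise well linked are a known witness of large treewidth~\cite{ReedWood,KT}, and we regard Lemma~\ref{lem:helly} as folklore. The closest relative of our partition lemma that we know is the balanced crown decomposition of Casel et al.~\cite{Casel}. It has stronger properties, but its construction is much more involved and does not run in linear time.

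Other fast algorithms offer different trade-offs. Korhonen~\cite{Korhonen} gave a $2$-approximation in time $2^{\Oh(k)}\cdot n$, and Korhonen, Lokshtanov and Saurabh~\cite{KLS} a $2^{\Oh(k)}$-approximation in linear time. The algorithms of Bernstein, Probst Gutenberg and Saranurak~\cite{BGS} and of Dong and Ye~\cite{DongYe} avoid exponential dependence on $k$, but their approximation factors grow with $n$.

\paragraph*{Related work on matrix computations.} The bound $\Oh(k^2\cdot(n+m))$ for the rank, the determinant and linear systems is due to F\"urer, Hoppen and Trevisan~\cite{FHT25}. Their approach, which goes back to~\cite{FHT20}, passes small matrices up a nice tree decomposition and keeps postponed rows in echelon form. Solomonik~\cite{Solomonik} obtained implicit factorizations in time $\Oh(k^{\omega-1}\cdot(n+m))$, where $\omega>2$ is an exponent of matrix multiplication, using the null-space method.

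The ingredients of our proof are thus known. Passing dense blocks up a tree and postponing pivots is the multifrontal method of Duff and Reid~\cite{DuffReid}, and discarding dependent rows appears in~\cite{FHT25,Solomonik}. Our simplification is to discard such rows only when there are so many that they pay for an elimination from scratch. Then no normal form has to be maintained, and all nodes are treated alike.

\paragraph*{Outline.} Section~\ref{sec:prelims} fixes the notation. Theorems~\ref{thm:apx} and~\ref{thm:fast} are proved in Section~\ref{sec:approx}, and Theorem~\ref{thm:mat} in Section~\ref{sec:gauss}. These two sections are independent. Section~\ref{sec:conclusions} lists some questions.

\section{Preliminaries}\label{sec:prelims}

\paragraph*{Notation.} Graphs are simple. A vertex set is \emph{connected} if it is non-empty and induces a connected subgraph, and we identify components with their vertex sets. We write $N(C)$ for the set of vertices outside $C$ with a neighbor in $C$, and $\|H\|=|V(H)|+|E(H)|$.

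\paragraph*{Matrices.} A \emph{line} of a matrix $M$ is a row or a column. The bipartite graph $G_M$ has the lines as vertices, and a row is adjacent to a column if their common entry is non-zero. The input matrix is given as a list of its non-zero entries.

An \emph{elementary operation} adds a multiple of one row to another row, or of one column to another column. It amounts to multiplication by an \emph{elementary matrix}, which differs from the identity in one off-diagonal entry and is stored as that entry and its position. As in~\cite{FLPSW}, a \emph{generalized $LU$-factorization} expresses $M$ as a product of permutation matrices and matrices in row- or column-echelon form.

\paragraph*{Flows and cuts.} A vertex set $Y$ \emph{separates} $A$ from $B$ if it meets every path from $A$ to $B$. We allow $Y$ to intersect $A$ and $B$. At most $\ell+1$ searches for an augmenting path give the following.

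\begin{theorem}[Menger; Ford and Fulkerson~\cite{FF}]\label{thm:menger}
Given a directed or undirected graph $H$, sets $A,B\subseteq V(H)$ and an integer $\ell\geq 1$, one can in time $\Oh(\ell\cdot\|H\|)$ find a set of at most $\ell$ vertices separating $A$ from $B$, or determine that there is none.
\end{theorem}

\paragraph*{Tree decompositions.} A \emph{tree decomposition} of $G$ is a tree $\Tt$ with a \emph{bag} $B_x\subseteq V(G)$ at each node $x$, such that the ends of each edge share a bag, and the nodes whose bags contain a given vertex form a non-empty subtree. Its \emph{width} is the largest bag size minus one, and $\tw(G)$ is the least possible width. If $\Tt$ is rooted, $\Tt_x$ denotes the subtree consisting of $x$ and its descendants.

We use the following standard facts~\cite{Cygan,Diestel}. For a connected set $R$, the nodes whose bags meet $R$ form a subtree, denoted $\Tt[R]$. Pairwise intersecting subtrees of a tree have a common node (the \emph{Helly property}). Taking subgraphs does not increase treewidth, and an $n$-vertex graph of treewidth at most $k$ has at most $kn$ edges.

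\paragraph*{Measures and balanced separators.} A \emph{measure} on a graph $H$ is a function $\mu(U)=|U\cap A|$ on vertex sets, for some non-empty $A\subseteq V(H)$. A component $D$ of $H-X$ is \emph{heavy} if $\mu(D)>\mu(V(H))/2$, and $X$ is a \emph{balanced separator} if there is no heavy component. Note that $H-X$ has at most one heavy component, and that it can only shrink or disappear when $X$ grows.

\section{Approximating treewidth}\label{sec:approx}

The goal of this section is the following theorem.

\restateapx*

\subsection{Finding a balanced separator}

We begin with the truncated search. It works in every graph.

\begin{lemma}\label{lem:partition}
Given a graph $H$, a measure $\mu$ and an integer $q\geq 1$, one can find in time $\Oh(\|H\|)$ a set $Z$ of at most $q$ vertices and a partition $\Pp$ of $V(H)$ into connected sets such that for every $X\supseteq Z$, a heavy component of $H-X$ meets more than $q/4$ and at most $q+1$ parts of $\Pp$.
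\end{lemma}

\begin{proof}
Let $\lambda=\mu(V(H))/q$. Initially $Z$ and $\Pp$ are empty and no vertex is marked. We use the following recursive procedure.
\begin{quote}
\begin{tabbing}
\quad\=\quad\=\kill
\textsc{Explore}$(v)$:\\
\>mark $v$ and set $R:=\{v\}$\\
\>\textbf{for} each neighbor $u$ of $v$\\
\>\>\textbf{if} $u$ is unmarked and $\mu(R)<\lambda$ \textbf{then} $R:=R\cup\textsc{Explore}(u)$\\
\>\textbf{if} $\mu(R)<\lambda$ \textbf{then return} $R$\\
\>add $v$ to $Z$, add $R$ to $\Pp$ as a \emph{full} part, and \textbf{return} $\emptyset$
\end{tabbing}
\end{quote}
As long as there is an unmarked vertex $s$, we call $\textsc{Explore}(s)$ and add the returned set to $\Pp$ if it is non-empty. We call this a \emph{phase}. If sets are kept as linked lists together with their measures, the total time is linear.

The set $R$ is always connected, and each vertex ends up in exactly one part. Full parts have measure at least $\lambda$, so there are at most $q$ of them, and $|Z|\leq q$. Let $D$ be a heavy component of $H-X$, where $X\supseteq Z$.

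Every returned set has measure less than $\lambda$. A full part is either a single vertex of $Z$, or the union of a set of measure less than $\lambda$ and a returned set. Hence $\mu(R\setminus Z)<2\lambda$ for every part $R$. As $D$ avoids $Z$ and $\mu(D)>q\lambda/2$, it meets more than $q/4$ parts.

If $v\notin Z$, then the test $\mu(R)<\lambda$ never failed in $\textsc{Explore}(v)$, so all neighbors of $v$ were marked by the end of that call. Thus adjacent vertices outside $Z$ are marked in the same phase, and so all of $D$ is marked in one phase. A phase creates at most one part that is not full, so $D$ meets at most $q+1$ parts.
\end{proof}

Since the parts are disjoint, small treewidth forces small cuts between them.

\begin{lemma}\label{lem:helly}
If $\tw(H)<k$, then among any $k+1$ pairwise disjoint connected sets in $H$, some two are separated by a set of at most $k$ vertices.
\end{lemma}

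\begin{proof}
Take a tree decomposition $\Tt$ with bags of size at most $k$. No bag meets all $k+1$ sets, so by the Helly property two of them, $R$ and $R'$, have disjoint subtrees $\Tt[R]$ and $\Tt[R']$. Let $x$ be a node on the shortest path in $\Tt$ between these subtrees. For every path $P$ from $R$ to $R'$ in $H$, the subtree $\Tt[V(P)]$ meets both of them and hence contains $x$. So $B_x$ separates $R$ from $R'$.
\end{proof}

\begin{lemma}\label{lem:sep}
Given a graph $H$, a measure $\mu$ and an integer $k\geq 1$, one can in time $\Oh(k^3\cdot\|H\|)$ find a balanced separator of size at most $3k^2+5k$, or correctly report that $\tw(H)\geq k$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:partition} with $q=4k$ and set $X:=Z$. If $X$ is balanced, return it. Otherwise list the at most $4k+1$ parts met by the heavy component of $H-Z$, and go once through all pairs $R,R'$ of listed parts:
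\begin{quote}
if $H-X$ has a heavy component that meets both $R$ and $R'$, and some set of at most $k$ vertices separates $R$ from $R'$ in $H$, then add one such set to $X$.
\end{quote}
By Theorem~\ref{thm:menger}, each of the $\Oh(k^2)$ pairs takes time $\Oh(k\cdot\|H\|)$.

Just before an addition, the heavy component meets between $k+1$ and $4k+1$ parts, including $R$ and $R'$. Every later heavy component is contained in this one and misses $R$ or $R'$. So the number of parts met drops from each addition to the next. There are therefore at most $3k+1$ additions, and $|X|\leq 4k+(3k+1)k=3k^2+5k$.

If the final $X$ is balanced, return it. Otherwise its heavy component meets at least $k+1$ parts, and so did all earlier heavy components meet these parts. Every pair of them was tested, and no test found a separating set, since the heavy component still meets both members of the pair. By Lemma~\ref{lem:helly}, $\tw(H)\geq k$.
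\end{proof}

\subsection{Constructing the decomposition}\label{sec:recursion}

\begin{proof}[Proof of Theorem~\ref{thm:apx}]
If $G$ has more than $kn$ edges, we stop reading the input and report that $\tw(G)\geq k$. Let $\eta=3k^2+5k$. For a connected set $C$, let $H_C$ be the subgraph of $G$ with vertex set $C\cup N(C)$ and all edges that have an end in $C$. We describe a recursive procedure that receives a connected set $C$ with $|N(C)|\leq 4\eta$. It returns a rooted tree decomposition of $H_C$ with bags of size at most $6\eta$, whose root bag contains $N(C)$. Running it on every component of $G$ and joining the resulting trees gives the theorem.

Let $S=N(C)$. Apply Lemma~\ref{lem:sep} to $H_C$ twice, obtaining a balanced separator $X_1$ for the measure $|U\cap C|$ and a balanced separator $X_2$ for the measure $|U\cap S|$. (If $S=\emptyset$, take $X_2=\emptyset$.) If either application reports $\tw(H_C)\geq k$, then $\tw(G)\geq k$ and we stop. Let $X=X_1\cup X_2$. Create a root with bag $S\cup X$, of size at most $6\eta$. Recurse on every component $C'$ of $G[C\setminus X]$, and attach the returned decompositions below the root.

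Each $C'$ is connected in $H_C-X_1$. Its neighbors outside $X$ belong to $S$ and lie in the same component of $H_C-X_2$ as $C'$. Therefore
\[
|C'|\leq |C|/2\qquad\text{and}\qquad |N(C')|\leq |X|+|S|/2\leq 4\eta .
\]
So the recursive calls are legal, and the recursion has depth at most $\log_2 n$.

The result is a tree decomposition of $H_C$. Indeed, every edge of $H_C$ lies inside the root bag or in some $H_{C'}$. A vertex outside the root bag belongs to exactly one $H_{C'}$. A vertex of the root bag that belongs to $H_{C'}$ lies in $N(C')$, and hence in the root bag of that child.

Finally, $H_C$ is connected and can be built by scanning the adjacency lists of the vertices of $C$. So a call takes time $\Oh(k^3\cdot(|E(H_C)|+1))$, not counting its recursive calls. The sets $C$ on one level of the recursion are disjoint, so there are at most $n$ of them, and each edge lies in at most two of the graphs $H_C$. Each level thus takes time $\Oh(k^4\cdot n)$.
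\end{proof}

\subsection{Saving another factor of $k$}

This subsection is not needed for Theorem~\ref{thm:apx}. We show that one cut computation per part is enough.

\restatefast*

\begin{proof}
By the recursion of Section~\ref{sec:recursion}, it suffices to prove Lemma~\ref{lem:sep} with running time $\Oh(k^2\cdot\|H\|)$ and some size bound $\eta=\Oh(k^2)$.

Apply Lemma~\ref{lem:partition} with $q=112k$. We may assume that $H-Z$ has a heavy component. Let $\Pp_0$ be the set of parts it meets, so $|\Pp_0|\leq 112k+1$. Form a directed graph from $H$ by directing every edge both ways and adding, for each $P\in\Pp_0$, a vertex $t_P$ with arcs from all vertices of $P$. For each $R\in\Pp_0$, use Theorem~\ref{thm:menger} to look for a set $Y_R$ of at most $28k$ vertices that separates $R$ from $\{t_P:P\in\Pp_0\}$. Call $R$ \emph{good} if there is one. Let $X$ consist of $Z$ and the vertices of $H$ in the sets $Y_R$ found. Then $|X|=\Oh(k^2)$, and the time spent is $\Oh(k^2\cdot\|H\|)$. If $X$ is balanced, return it.

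Suppose that $H-X$ has a heavy component $D$. It meets more than $28k$ parts, all in $\Pp_0$. If one of them, $R$, were good, then $Y_R$ would contain $t_P$ for every part $P$ met by $D$, which is too many. So more than $28k$ parts of $\Pp_0$ are not good. By the next claim we may report that $\tw(H)\geq k$.

\begin{claim}
If $\tw(H)<k$, then all but at most $7k$ parts of $\Pp_0$ are good.
\end{claim}

Choose one \emph{terminal} vertex in each part of $\Pp_0$, and a rooted tree decomposition $\Tt$ with bags of size at most $k$. While more than $14k$ terminals remain, select a deepest node $x$ such that the bags of $\Tt_x$ together contain more than $14k$ remaining terminals, and discard all vertices of these bags. Since $8(14k+1)>112k+1$, at most $7$ nodes are selected. Let $W$ be the union of their bags, so $|W|\leq 7k$.

Every component $K$ of $H-W$ contains at most $14k$ terminals. This is clear if no vertex of $K$ is discarded. Otherwise let $x$ be the node selected when this first happens. The subtree $\Tt[K]$ meets $\Tt_x$ and avoids $x$, so it lies in $\Tt_y$ for a child $y$ of $x$, and the bound follows from the choice of $x$.

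At most $7k$ parts meet $W$. Any other part $R\in\Pp_0$ lies in a component $K$ of $H-W$. A part of $\Pp_0$ that meets $K$ either meets $W$ or is contained in $K$, so there are at most $7k+14k$ such parts. Their vertices $t_P$, together with $W$, form a valid set $Y_R$ of size at most $28k$. This proves the claim and the theorem.
\end{proof}

\section{Gaussian elimination}\label{sec:gauss}

We first reduce the matrix to a trivial one, and then read off Theorem~\ref{thm:mat}. Throughout, $N=n+m$, and ``time'' includes field operations.

\begin{lemma}\label{lem:elim}
Under the assumptions of Theorem~\ref{thm:mat}, one can compute in time $\Oh(k^2N)$ a sequence of $\Oh(kN)$ elementary operations that turns $M$ into a matrix $D$ with at most one non-zero entry in each line. Moreover, a line that is non-zero in $D$ only ever receives multiples of lines that are non-zero in $D$.
\end{lemma}

\begin{proof}
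Let $b=k+1$. Root the decomposition $\Tt$ and duplicate bags so that every node has at most two children; there are still $\Oh(N)$ nodes. Assign each non-zero entry of $M$ to one node whose bag contains both its lines, namely the deeper of the topmost nodes containing its row and its column. This takes time $\Oh(kN)$. Call a line \emph{private at $x$} if it occurs in no bag outside $\Tt_x$.

\medskip\noindent\textbf{The algorithm.} A \emph{block} is a dense matrix indexed by some of the lines of $M$; we regard it as zero elsewhere. We process the nodes bottom-up. At a node $x$ we form the block $A_x$ by adding up the entries assigned to $x$ and the blocks handed over by the children of $x$. Its lines are those of $B_x$ and those of the children's blocks. They all occur in $\Tt_x$, so the ones that are not private at $x$ lie in $B_x$. We then apply two rules, in which ``private'' means private at $x$, and to \emph{retire} a line means to delete it from the block.
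\begin{enumerate}[(1)]
\item \emph{Pivot.} While $A_x$ has a non-zero entry whose row and column are both private, do the following. Use this row to clear the rest of the column, and then use the column to clear the rest of the row. Record the entry as a \emph{pivot} and retire both lines.
\item \emph{Prune.} Now the private rows vanish on the private columns, so they span a space of dimension at most $b$. If there are more than $2b$ private rows, choose a basis among them. Make each of the other private rows zero by subtracting multiples of the basis rows, and retire it. Then do the same for the columns.
\end{enumerate}
What remains of $A_x$ is handed over to the parent of $x$.

\medskip\noindent\textbf{Correctness.} Imagine that each elementary operation is also performed on the whole matrix. We claim that this matrix is always the sum of the recorded pivots, the entries not yet added to a block, and the blocks not yet added to their parent's block.

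Forming a block or recording a pivot does not change this sum, nor does retiring a zero line. Every elementary operation at $x$ adds a multiple of a private line of $A_x$ to another line of $A_x$. This private line is zero in all summands other than $A_x$. Indeed, the entries still to be added and the other waiting blocks involve only lines that occur outside $\Tt_x$. The pivots lie in retired lines, and a retired line never reappears in a block, as it occurs in no later bag and in no other waiting block. So the operation has the same effect on the sum as on $A_x$, which proves the claim.

At the root every line is private, so rule (1) makes the block zero. The final matrix $D$ thus consists of the pivots, and these lie in distinct lines. The last assertion of the lemma holds because rule (1) adds only multiples of pivot lines, while rule (2) changes only lines that it retires as zero.

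\medskip\noindent\textbf{Running time.} A block handed to $x$ by a child has at most $4b$ lines that are private at that child, and its other lines lie in $B_x$. Hence $A_x$ has at most $9b$ lines. Forming it, or searching it for a pivot, takes time $\Oh(k^2)$.

One pivot step uses $\Oh(k)$ elementary operations and $\Oh(k^2)$ time, and it retires two lines. One pruning of rows or columns uses $\Oh(k^2)$ elementary operations, which dense Gaussian elimination on a copy of the block finds in time $\Oh(k^3)$. It retires more than $b$ lines. So we spend $\Oh(k)$ elementary operations and $\Oh(k^2)$ time per retired line, and a further $\Oh(k^2)$ time per node.
\end{proof}

\restatemat*

\begin{proof}
Lemma~\ref{lem:elim} gives $EMF=D$, where $E$ and $F$ are products of $\Oh(kN)$ elementary matrices. So $M$ has the same rank as $D$, and for $n=m$ the same determinant. Both are read off from $D$ in time $\Oh(N)$.

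Let $I$ and $J$ be the sets of non-zero rows and columns of $D$. By the last assertion of the lemma, the submatrix $[D]_{I,J}$ arises from $[M]_{I,J}$ by elementary operations. Hence $[M]_{I,J}$ is nonsingular, and its order is the rank of $M$.

Elementary matrices have elementary inverses and are unit triangular, so they are in row- or column-echelon form. The matrix $D$ is in row-echelon form after permuting its lines. Thus $M=E^{-1}DF^{-1}$, written out factor by factor, is a generalized $LU$-factorization.\footnote{The definition can also be met with five factors, all of whose non-zero entries are listed. For each non-zero entry of $M$, at position $e=(i,j)$, put $A[i,e]=M[i,j]$ and $B[e,j]=1$, and let all other entries of $A$ and $B$ be zero. Then $M=AB$. As $A$ has one non-zero entry per column and $B$ has one per row, bucket sorting their lines brings them to echelon form in time $\Oh(kN)$. It is the factorization in the text that is useful for solving systems.}

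Finally, $x=Fy$ solves $Mx=r$ if and only if $Dy=Er$. We compute $Er$, solve this trivial system or find that it has no solution, and compute $Fy$. Each elementary matrix is applied to a vector in constant time, for a total of $\Oh(kN)$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have given direct proofs of the treewidth approximation theorem and the low-treewidth elimination theorem of~\cite{FLPSW}. Lemma~\ref{lem:partition} makes no assumption on treewidth, and may be useful in other arguments that cut a spanning tree into pieces and have to deal with shared vertices.

We close with three questions from~\cite{FLPSW} that our arguments do not settle. The quadratic width comes from taking the union of $\Oh(k)$ cuts of size $\Oh(k)$, and the factor $\log n$ from scanning the whole graph on each level of the recursion.

\medskip\noindent\textbf{Q1.} Can width $k\cdot\log^{\Oh(1)}k$ be achieved in time $k^{\Oh(1)}\cdot n\log n$?

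\smallskip\noindent\textbf{Q2.} Can width $k^{\Oh(1)}$ be achieved in time $k^{\Oh(1)}\cdot n$?

\medskip\noindent In Lemma~\ref{lem:elim}, a pruned row is expressed through rows that may change later. For this reason we do not obtain two sparse triangular factors.

\medskip\noindent\textbf{Q3.} Given a tree decomposition of width $k$, can an explicit $PLUQ$-factorization of a matrix of arbitrary rank be computed in time $\Oh(k^2\cdot(n+m))$?

\end{document}
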